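\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\sys}{\mathsf S}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\He}{He}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{remark}[defn]{Remark}

\title{Sharp limits of model reduction for positive stochastic systems with large noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large multiplicative noise makes linear stochastic systems mean square unstable. Redmann and Jamshidi reduce such systems on an interval $[0,T]$ with time-limited Gramians, and they bound the first moment of the output error by a second moment. We determine how small this first moment can be made by any linear reduced system, in the worst case over positive systems. These have a Metzler drift with growth rate at most $\beta$, diagonal noise of intensity at most $\gamma$, and normalized input and output matrices. We fix $T$ and $\beta$, let $\gamma\to\infty$, and bound the transition rates of the drift by a number between $\gamma^{13}$ and $\e^{o(\gamma^2)}$. For one input, one output and the reduced order $\exp((\tau/2+o(1))\gamma^2)$, $0\le\tau\le T$, the optimal worst case error converges to $(\int_\tau^T\e^{2\beta t}dt)^{1/2}$. The lower bound needs only one Wiener process and imposes no positivity on the reduced system. In particular, $\exp((1/2+o(1))\gamma^2T)$ states suffice for a vanishing error, and the constant $1/2$ is optimal. We also give a system in the class for which the Gramian error bound requires $\exp((1-o(1))\gamma^2T)$ states, and one with two inputs and outputs for which time-limited balanced truncation itself requires that many.
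\end{abstract}

\section{Introduction}

Fix a terminal time $T>0$ and a standard Wiener process $w=(w_1,\dots,w_q)^\top$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. We study systems $\sys$ of the form
\begin{subequations}\label{system}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\,dw_i(t),\qquad x(0)=0,\\
y(t)&=Cx(t),\qquad t\in[0,T],
\end{align}
\end{subequations}
with $n$ states, $m$ inputs and $p$ outputs. Controls are adapted, with norm given by $\|u\|_{L^2_T}^2=\E\int_0^T\|u(s)\|_2^2ds$. Correlated noise is included, since a square root of its covariance can be absorbed into the $N_i$. A reduced order model (ROM) of order $r$ is any system $\bar\sys$ of the form \eqref{system} with at most $r$ states, driven by the same $u$ and $w$. Its quantities carry a bar, and its error is
\begin{equation}\label{error}
\err(\sys,\bar\sys)=\sup_{\|u\|_{L^2_T}\le1}\ \sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2 .
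\end{equation}

A typical source of \eqref{system} is the spatial discretization of
\begin{equation}\label{spde}
d\mathcal X=[(\alpha\Delta+\beta)\mathcal X+\mathcal Bu]\,dt+\sum_{i=1}^qg_i\mathcal X\,dw_i,\qquad \sum_{i=1}^qg_i^2\le\gamma^2,
\end{equation}
where the $g_i$ are functions of space. Second moments may grow like $\e^{(2\beta+\gamma^2)t}$. Hence large noise rules out the balancing methods that require mean square stability \cite{BH,BR}. For this situation, Redmann and Jamshidi \cite{RJ} extended time-limited balanced truncation \cite{GJ} to \eqref{system} and bounded \eqref{error} in terms of Gramians. They observed numerically that stronger instability and longer intervals call for larger reduced orders. Related error bounds are available for the deterministic method \cite{R1} and, more recently, for other choices of stochastic Gramians \cite{DR,R2}. All of these concern particular methods and rest on quadratic quantities. So does the classical lower bound by Hankel singular values \cite{Glover}.

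The error \eqref{error}, however, is a first moment. Equation \eqref{spde} preserves positivity, so the expected mass of a nonnegative solution does not depend on the noise. First and second moments can therefore differ exponentially, a phenomenon known as intermittency \cite{CM}. This raises two questions. How many states are needed to make \eqref{error} small, and how far from this number is the approach of \cite{RJ}?

In this paper, we answer the first question in the limit $\gamma\to\infty$, in the worst case over a normalized class of positive systems whose drift is subexponential in $\gamma^2$ (Definition \ref{class}). For one input and one output, Theorem \ref{main} gives the exact limit of the optimal error. In effect, a ROM of order $r$ can reproduce the influence of the control for a time $2\gamma^{-2}\log r$, and beyond this time it does no better than the zero system. Thus $\exp((1/2+o(1))\gamma^2T)$ states are sufficient, and in the worst case necessary, for a vanishing error. Concerning the second question, Theorem \ref{gramian} shows that the error bound of \cite{RJ} can require the square of this number, whichever ROM it is applied to. With two inputs and outputs, the same holds for the true error of time-limited balanced truncation. We know of no earlier matching upper and lower bounds for \eqref{error}.

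The constant $\gamma^2/2$ is the capacity of the white Gaussian channel without bandwidth restriction \cite[Chapter 8]{Gallager}, and several ideas come from information theory. The upper bound combines the filtering formula of Kallianpur and Striebel \cite{KS} with the soft covering argument of Wyner \cite{Wyner} and of Han and Verd\'u \cite{HV}. The extremal system is built from a random code. The converse theorems in \cite{HV,Wyner} treat mixtures with nonnegative weights, whereas a ROM may exploit arbitrary cancellations. The main new step is therefore an $L^1$ estimate for signed kernels of low rank (Lemma \ref{rank}). To apply it, we use moment matching along almost orthogonal Gaussian directions, a device from statistical query lower bounds \cite{DKS}.

\section{Positive systems and their impulse responses}

\subsection{Error bounds and the system class}

Let $\Phi$ be the fundamental solution of \eqref{system}, let $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$, and let $h(t)=C\Phi(t)B$ be the impulse response. Then $y(t)=\int_0^tC\Phi(t,s)Bu(s)\,ds$, see \cite[Section 3]{RJ}. The pair $(\Phi(t,s),\bar\Phi(t,s))$ is independent of $\mathcal F_s$ and has the law of $(\Phi(t-s),\bar\Phi(t-s))$. The Cauchy--Schwarz inequality thus gives
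\begin{equation}\label{bounds}
\err(\sys,\bar\sys)\le\Big(\int_0^T\big(\E\|h(t)-\bar h(t)\|_F\big)^2dt\Big)^{\frac12}
\le\Big(\int_0^T\E\|h(t)-\bar h(t)\|_F^2\,dt\Big)^{\frac12}=:b(\sys,\bar\sys).
\end{equation}
We call $b$ the Gramian bound. It is the constant in \cite[(29)]{RJ}, and \cite[Theorem 3.1]{RJ} expresses the same number through truncated singular values and terminal covariances.

Throughout, $T$ and $\beta\in\R$ are fixed, and
\[
\kappa(\tau)=\Big(\int_{\min\{\tau,T\}}^T\e^{2\beta t}dt\Big)^{\frac12},\qquad\tau\ge0.
\]

\begin{defn}\label{class}
The class $\mathcal P(\gamma,a)$ consists of the systems \eqref{system}, with arbitrary $n$ and $q$, such that
\begin{itemize}
\item the off-diagonal entries of $A$ are nonnegative, its column sums are at most $\beta$, and its diagonal entries are at least $\beta-a$;
\item the $N_i$ are diagonal and $\sum_iN_i^2\le\gamma^2I$;
\item each column of $B$ has $\ell^1$ norm at most one, and the entries of $C$ lie in $[-1,1]$.
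\end{itemize}
\end{defn}

We call these systems positive because $\Phi$ has nonnegative entries; $B$ and $C$ may have entries of both signs. After scaling inputs and outputs, the class contains the standard finite difference discretizations of \eqref{spde}. There, $a$ is proportional to the inverse square of the mesh size.

\subsection{Representation by Markov chains}

Let $m=p=1$. For a deterministic function $\phi$ with values in $\R^q$, put
\[
Z_t(\phi)=\exp\Big(\int_0^t\phi^\top dw-\frac12\int_0^t\|\phi\|_2^2\,ds\Big).
\]
This is the density of a Wiener process with drift $\phi$. We write $\mathbf E$ and $\mathbf P$ for auxiliary randomness that is independent of $w$.

To $\sys\in\mathcal P(\gamma,a)$ we associate a Markov chain $\xi$ on $\{1,\dots,n,\dagger\}$, where $\dagger$ is absorbing. It jumps from $l$ to $k\ne l$ at rate $A_{kl}$, and to $\dagger$ at rate $\beta-\sum_kA_{kl}$. Its total jump rate is at most $a$. It starts in $l$ with probability $|B_l|$, and in $\dagger$ otherwise. Let $g(l)=((N_i)_{ll})_{i=1}^q$, and let $g$, $B$ and $C$ vanish at $\dagger$. The following is a form of the Kallianpur--Striebel formula.

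\begin{lem}\label{FK}
It holds that $h(t)=\e^{\beta t}\,\mathbf E[\sgn(B_{\xi_0})\,C_{\xi_t}\,Z_t(g\circ\xi)]$. In particular, $\E|h(t)|\le\e^{\beta t}$.
\end{lem}

\begin{proof}
Compare the Wiener chaos expansions. At times $t_1<\dots<t_k<t$ and noise indices $i_1,\dots,i_k$, the kernel of $h(t)$ is
\[
C\e^{A(t-t_k)}N_{i_k}\e^{A(t_k-t_{k-1})}\cdots N_{i_1}\e^{At_1}B.
\]
The kernel of the right-hand side is $\e^{\beta t}\mathbf E[\sgn(B_{\xi_0})C_{\xi_t}\prod_lg_{i_l}(\xi_{t_l})]$. They agree by the Markov property, since $\e^{(A-\beta I)t}$ is the transition matrix of $\xi$ on $\{1,\dots,n\}$.
\end{proof}

Conversely, prescribed paths can be built into a system. Let $\phi_j$ and $c_j$, $j=1,\dots,R$, be piecewise constant functions on $[0,\infty)$. Assume $\|\phi_j(t)\|_2\le\gamma$, $|c_j(t)|\le1$, and $c_j=0$ on $(\tau,\infty)$. Given $\lambda>0$, take the states $(j,k)$ with integers $0\le k\le\lambda\tau$. Denoting the unit vectors by $e_{j,k}$, set
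\begin{align*}
Ae_{j,k}&=(\beta-\lambda)e_{j,k}+\lambda e_{j,k+1},& g(j,k)&=\phi_j(k/\lambda),\\
B&=\frac1R\sum_{j=1}^Re_{j,0},& Ce_{j,k}&=c_j(k/\lambda),
\end{align*}
where $e_{j,k}=0$ for $k>\lambda\tau$. We call this the \emph{replay system} of the paths. It belongs to $\mathcal P(\gamma,\lambda)$ and has at most $R(\lambda\tau+1)$ states. Let $\nu$ be such that $\lambda\nu$ is a Poisson process of rate $\lambda$. By Lemma \ref{FK}, the impulse response of the replay system is
\begin{equation}\label{replay}
\frac{\e^{\beta t}}R\sum_{j=1}^R\mathbf E\big[c_j(\nu_t)\,Z_t(\phi_j\circ\nu)\big].
\end{equation}
As in Erlang's method of stages, $\nu$ serves as a clock: $\nu_t$ has mean $t$ and variance $t/\lambda$.

\section{Optimal output error}

For $m=p=1$, define
\[
\mathcal E(r,\gamma,a)=\sup_{\sys\in\mathcal P(\gamma,a)}\ \inf_{\bar\sys\text{ of order }r}\err(\sys,\bar\sys).
\]
The coefficients of $\bar\sys$ are arbitrary real matrices, with no restriction on their signs or sizes.

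\begin{thm}\label{main}
Let $m=p=1$ and $\tau\ge0$. Suppose that $a=a(\gamma)$ and $r=r(\gamma)$ satisfy
\[
a\ge\gamma^{13},\qquad\log a=o(\gamma^2),\qquad\log r=\Big(\frac\tau2+o(1)\Big)\gamma^2
\]
as $\gamma\to\infty$. Then
\[
\lim_{\gamma\to\infty}\mathcal E(r,\gamma,a)=\kappa(\tau).
\]
The limit is the same if the supremum is restricted to systems with $q=1$.
\end{thm}

The number $\kappa(0)$ is the worst case error of the zero system. By Theorem \ref{main}, no order that is subexponential in $\gamma^2$ improves on it asymptotically. For a fixed tolerance $\kappa(\tau)$ with $0<\tau<T$, the least order that works for the whole class is $\exp((\tau/2+o(1))\gamma^2)$. On this scale, the number of noise terms does not affect the worst case.

\begin{remark}
The exponent $13$ has not been optimized. The extremal system is of transport type, so the theorem gives no lower bound for a fixed heat equation \eqref{spde}. We do not determine the limit when $a$ is exponentially large in $\gamma^2$.
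\end{remark}

The proof is completed in Section \ref{sec:lower}. We begin with the upper bound, which is nonasymptotic and does not involve $n$ or $q$.

\begin{thm}\label{upper}
Let $\sys\in\mathcal P(\gamma,a)$ with $m=p=1$, and let $0<\tau\le T$ and $0<\epsilon<1$. There is a ROM $\bar\sys$ with $\err(\sys,\bar\sys)\le\kappa(\tau)+K\sqrt\epsilon$ and with at most
\[
K(1+a)^2(1+\gamma)^4\epsilon^{-6}\Lambda\quad\text{states},\qquad
\Lambda=\exp\Big(\frac{\gamma^2\tau}2+\gamma\sqrt{2\tau\log(1/\epsilon)}\Big).
\]
The constant $K$ depends only on $\beta$ and $T$.
\end{thm}

For general $m$ and $p$, the theorem can be applied to each entry of $h$ and the resulting $mp$ systems connected in parallel. Take $\tau=T$ and $\epsilon=1/\gamma$. If $m$ and $p$ are fixed and $\log a=o(\gamma^2)$, we obtain an error $O(\gamma^{-1/2})$ with $\exp((1/2+o(1))\gamma^2T)$ states.

\begin{proof}[Proof of Theorem \ref{upper}]
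Put $R=\lceil\Lambda/\epsilon^2\rceil$, $\varrho=\epsilon^2(1+a)^{-1}(1+\gamma)^{-2}$ and $\lambda=T/\varrho^2$. Draw independent copies $(\phi_j,c_j)$, $j=1,\dots,R$, of
\[
\phi(t)=g(\xi_t),\qquad c(t)=\sgn(B_{\xi_0})C_{\xi_t}1_{\{t\le\tau\}}.
\]
Let $\bar\sys$ be their replay system. It has the stated number of states. We compare $\bar h$ with $h_\tau=h1_{[0,\tau]}$ through $\hat h(t)=\e^{\beta t}R^{-1}\sum_jc_j(t)Z_t(\phi_j)$.

Both $\hat h$ and $h_\tau$ vanish for $t>\tau$. Let $t\le\tau$, fix $\phi$ and write $Z=Z_t(\phi)$. Under the measure $Z\,d\Prob$, the variable $\log Z$ is normal with mean $v/2$ and variance $v\le\gamma^2\tau$. Hence
\[
\E[Z1_{\{Z>\Lambda\}}]\le\epsilon,\qquad\E[Z^21_{\{Z\le\Lambda\}}]\le\Lambda.
\]
Given $w$, the variables $c_j(t)Z_t(\phi_j)$ are independent with mean $\e^{-\beta t}h(t)$. We split each of them at the level $Z=\Lambda$. The large parts are estimated in $L^1$ and the bounded parts by their variance. This yields
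\[
\e^{-\beta t}\,\mathbf E\,\E|\hat h(t)-h_\tau(t)|\le2\epsilon+\sqrt{\Lambda/R}\le3\epsilon.
\]

We turn to the error caused by the clock. For $t\le T$ we have $\mathbf P(\xi_t\ne\xi_{\nu_t})\le a\,\mathbf E|\nu_t-t|\le a\varrho$. By Chebyshev's inequality, $\tau$ lies between $t$ and $\nu_t$ with probability at most $\varrho^2/(t-\tau)^2$. Moreover, Pinsker's inequality gives $\E|Z_t(\phi)-Z_t(\tilde\phi)|\le\|\phi-\tilde\phi\|_{L^2(0,t)}$. With \eqref{replay}, these facts imply
\[
\e^{-\beta t}\,\mathbf E\,\E|\hat h(t)-\bar h(t)|\le2a\varrho+\min\Big\{1,\frac{\varrho^2}{(t-\tau)^2}\Big\}+2\gamma\sqrt{Ta\varrho}.
\]
The integral of the right-hand side over $[0,T]$ is $O(\epsilon)$.

Consequently, there is a choice of the paths for which $d(t)=\e^{-\beta t}\E|h_\tau(t)-\bar h(t)|$ has integral $O(\epsilon)$. Since $d\le2$, the same holds for $d^2$. The claim follows from \eqref{bounds} and $\E|h(t)-h_\tau(t)|\le\e^{\beta t}1_{\{t>\tau\}}$.
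\end{proof}

\section{Lower bound for arbitrary reduced systems}\label{sec:lower}

From now on, $\gamma$ is large and $q=1$. A quantity is called \emph{negligible} if it is $O(\e^{-K\gamma^2})$ for every fixed $K$.

\subsection{A system built from almost orthogonal waveforms}

Put $\Delta=\gamma^{-4}$.

\begin{lem}\label{code}
For $R\le\e^{\gamma^2T}$ there are functions $s_1,\dots,s_R:[0,\infty)\to\{-1,1\}$, constant on each interval $[l\Delta,(l+1)\Delta)$, such that
\begin{equation}\label{corr}
\int_0^\ell s_i(t+v)s_j(t'+v)\,dv=\ell\,\delta_{ij}\Big(1-\frac{|t-t'|}\Delta\Big)_++O(1/\gamma)
\end{equation}
for all $i,j$ and all $t,t',\ell\in[0,T]$. The implied constant depends only on $T$.
\end{lem}

\begin{proof}
Choose the values $s_{j,l}$ as independent uniform signs. Consider the sums $\sum_ls_{i,l}s_{j,l+k}$ over intervals of indices, where $i\ne j$ or $k\ne0$. Only $O(R^2\Delta^{-3})$ such sums occur in the time range $[0,2T]$. Each consists of $O(1/\Delta)$ independent signs; for $i=j$ this holds because the pairs $\{l,l+k\}$ form no cycle. By Hoeffding's inequality, all these sums are $O(\gamma\Delta^{-1/2})$ with positive probability.

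Write $t'-t=(k+z)\Delta$ with $k\in\mathbb Z$ and $z\in[0,1)$. Up to $O(\Delta)$, the integral in \eqref{corr} equals $(1-z)\Delta$ times a sum with lag $k$ plus $z\Delta$ times a sum with lag $k+1$. A sum with $i=j$ and lag zero equals $\ell/\Delta+O(1)$, which produces the main term. All other sums contribute $O(\gamma\Delta^{1/2})=O(1/\gamma)$.
\end{proof}

Let $\sys_R\in\mathcal P(\gamma,\gamma^{13})$ be the replay system with $\lambda=\gamma^{13}$, $\phi_j=\gamma s_j$ and $c_j=1_{[0,3T]}$. We call its clock \emph{accurate} if $|\nu_t-t|\le\gamma^{-5}$ for all $t\le2T$. By the exponential maximal inequality for the Poisson process, this fails with probability at most $2\e^{-c\gamma^3}$ for some $c>0$, which is negligible. For an accurate clock,
\begin{equation}\label{clock}
s_j(\nu_t)=s_j(t)\quad\text{for all $j$ and all $t\in[0,2T]$ outside a set of measure $O(1/\gamma)$},
\end{equation}
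because a mismatch requires $t$ to be within $\gamma^{-5}$ of $\Delta\mathbb Z$.

\subsection{Kernels of low rank in $L^1$}

A function on a product $\Omega\times\Omega'$ of probability spaces has rank at most $r$ if it equals $\sum_{i=1}^rf_i(\omega)f_i'(\omega')$ with square integrable factors. The next lemma limits the mass that such a function can place on a union of many small, almost independent rectangles.

\begin{lem}\label{rank}
Fix $c>0$ and put $\delta=\e^{-c\gamma^2}$ and $\vartheta=\e^{-\gamma^{3/2}}$. Let $r$, $L$ and $\eta>0$ depend on $\gamma$ and satisfy
\begin{equation}\label{sizes}
r\le\delta^4L,\qquad L\eta^2\le\delta^4,\qquad\log(1/\eta)=O(\gamma^2).
\end{equation}
Let $E_\alpha$ be events and $\psi_\alpha$ random variables on $\Omega$, $\alpha=1,\dots,L$. Assume that, for each fixed $k$ and all large $\gamma$,
\begin{itemize}
\item[(i)] $\psi_\alpha=1$ on $E_\alpha$, and $|\psi_\alpha|\le\eta$ elsewhere;
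\item[(ii)] $\E\prod_{\alpha\in S}|\psi_\alpha|\le\eta^{|S|}$ whenever $|S|\le k$;
\item[(iii)] $\E[\psi_{\alpha_1}\cdots\psi_{\alpha_k}]$ is negligible, uniformly over all tuples in which some index occurs exactly once.
\end{itemize}
Assume the same for $E_\alpha'$ and $\psi_\alpha'$ on $\Omega'$. Then, for every $f$ of rank at most $r$ with $\|f\|_{L^1}\le2$, there are events $G\subset\Omega$ and $G'\subset\Omega'$ of probability at least $1-2\vartheta$, and a set $J$ of at least $(1-\delta^2)L$ indices, such that
\[
\int_Uf=o(1),\qquad U=(G\times G')\cap\bigcup_{\alpha\in J}(E_\alpha\times E_\alpha').
\]
The estimate is uniform in $f$.
\end{lem}

\begin{proof}
\emph{Step 1: removing exceptional rows and columns.} Let $G$ be the event on which
\[
\int_{\Omega'}|f(\omega,\cdot)|\le2/\vartheta\qquad\text{and}\qquad\eta\sum_\alpha|\psi_\alpha(\omega)|\le\delta^2,
\]
and define $G'$ in the same way. By Markov's inequality, (ii) and \eqref{sizes}, each complement has probability at most $\vartheta+\delta^2\le2\vartheta$.

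The kernel $F=f1_{G\times G'}$ has rank at most $r$. By the Schur test, its integral operator on $L^2$ has norm at most $2/\vartheta$. Hence its nuclear norm is at most $2r/\vartheta$, and $\|F\|_{L^2}\le2\sqrt r/\vartheta$. Note that $r\le L\le\e^{O(\gamma^2)}$. We can therefore fix an even $k\ge2$, independent of $\gamma$, such that
\[
L^{1/k}\le\delta^{-1/4},\qquad\|F\|_{L^{k/(k-1)}}\le\|F\|_{L^1}^{1-2/k}\|F\|_{L^2}^{2/k}\le\delta^{-1/4}.
\]
H\"older's inequality then shows that
\begin{equation}\label{holder}
\|\varphi\|_{L^k(G\times G')}=O(\delta^{1/2})\qquad\text{implies}\qquad\int F\varphi=o(1).
\end{equation}

\emph{Step 2: a Rosenthal type inequality.} For $x\in\R^L$ we claim that
\begin{equation}\label{rosenthal}
\Big\|\sum_\alpha x_\alpha\psi_\alpha\Big\|_{L^k}\le K_k\big(\|x\|_\infty+\sqrt\eta\,\|x\|_2\big),
\end{equation}
and likewise for $\psi'$. Expand the $k$th power. By (iii), the terms with an unrepeated index contribute at most $\|x\|_\infty^k$ in total. Each other term determines a partition of the $k$ positions into $i$ blocks of size at least two. By (ii) and $|\psi_\alpha|\le1$, one partition contributes at most $\eta^i\|x\|_2^{2i}\|x\|_\infty^{k-2i}$. This proves \eqref{rosenthal}.

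\emph{Step 3: the linear term.} The matrix $\Gamma=(\int F\psi_\alpha\psi'_{\alpha'})_{\alpha,\alpha'}$ has rank at most $r$. Let $\Pi$ be the orthogonal projector onto its range, and put $J=\{\alpha:\Pi_{\alpha\alpha}\le\delta^2\}$. At most $r/\delta^2\le\delta^2L$ indices lie outside $J$. Write $\psi_S=\prod_{\alpha\in S}\psi_\alpha$ and
\[
\Psi_i(\omega,\omega')=\sum_{S\subset J,\ |S|=i}\psi_S(\omega)\psi_S'(\omega'),\qquad i=1,\dots,k.
\]
With $Y=\Pi(\psi_1,\dots,\psi_L)^\top$, the identity $\Gamma=\Pi\Gamma$ gives
\[
\int F\Psi_1=\sum_{\alpha\in J}\Gamma_{\alpha\alpha}=\int F\sum_{\alpha\in J}Y_\alpha\psi_\alpha'.
\]
For $\alpha\in J$, row $\alpha$ of $\Pi$ has Euclidean norm at most $\delta$. So \eqref{rosenthal} yields $\|Y_\alpha\|_{L^k}=O(\delta)$, and hence
\[
\big\|\max_{\alpha\in J}|Y_\alpha|\big\|_{L^k}=O(L^{1/k}\delta)=O(\delta^{3/4}).
\]
On $G$ we also have $\eta\|Y\|_2^2\le\eta\sum_\alpha\psi_\alpha^2\le\delta^2$. Now apply \eqref{rosenthal} on $\Omega'$ for fixed $\omega\in G$. It follows that $\sum_{\alpha\in J}Y_\alpha\psi'_\alpha$ has norm $O(\delta^{3/4})$ in $L^k(G\times G')$. By \eqref{holder}, $\int F\Psi_1=o(1)$.

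\emph{Step 4: the higher terms.} Let $2\le i\le k$. The Gram matrix of $(\psi_S)_{|S|=i}$ has diagonal entries at most $\eta^i$ by (ii). Its other entries are negligible by (iii). Its norm is therefore at most $2\eta^i$, and the same holds on $\Omega'$. So the integral operator with kernel $\Psi_i$ has norm at most $2\eta^i$. Using the nuclear norm of $F$, we obtain
\[
\Big|\int F\Psi_i\Big|\le\frac{4r\eta^2}\vartheta\le\frac{4\delta^8}\vartheta=o(1).
\]

\emph{Step 5: inclusion and exclusion.} Let $H$ count the $\alpha\in J$ with $(\omega,\omega')\in E_\alpha\times E'_\alpha$. For these indices, $\psi_\alpha\psi'_\alpha=1$. On $G\times G'$, the sum of $|\psi_\alpha\psi'_\alpha|$ over the other indices in $J$ is at most $2\delta^2$ by (i). Thus $\Psi_i=\binom Hi+O(\delta^2(1+H)^k)$ there. For $H\le k$ we have $\sum_{i=1}^k(-1)^{i-1}\binom Hi=1_{\{H\ge1\}}$. Consequently,
\begin{equation}\label{remainder}
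\Big|1_{\{H\ge1\}}-\sum_{i=1}^k(-1)^{i-1}\Psi_i\Big|\le K_k(1+H)^k\big(\delta^2+1_{\{H>k\}}\big)\quad\text{on }G\times G'.
\end{equation}
By (i) and (ii), $\int\binom Hi\le(L\eta^2)^i\le\delta^{4i}$ for each fixed $i$. In particular, every fixed moment of $H$ is bounded. Since $(1+H)^{k^2}1_{\{H>k\}}\le K_k\sum_{i=k+1}^{k^2}\binom Hi$, the right-hand side of \eqref{remainder} has $L^k$ norm $O(\delta^2)$. Together with \eqref{holder} and Steps 3 and 4, this gives $\int_Uf=\int F1_{\{H\ge1\}}=o(1)$.
\end{proof}

\subsection{Construction of the test functions}\label{sec:tests}

Fix $\sigma\in(0,T)$ and an integer $M\ge6$. Implied constants may now depend on both. Put
\[
\ell=\sigma/2,\qquad\Theta=\gamma^2\ell,\qquad\eta=\exp\big(-(1-5/M)\Theta/2\big).
\]
Let $\Omega$ and $\Omega'$ be two copies of Wiener space over $[0,\ell]$. We construct events that detect a waveform $s_j$ and its approximate time shift.

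A \emph{cell} is an interval $[l(M+1)\Delta,\,l(M+1)\Delta+M\Delta]$, $l\in\mathbb N_0$, contained in $[0,T-\sigma]$. Distinct cells are at distance at least $\Delta$. An index $\alpha=(j,I)$ consists of $j\le R$ and a cell $I$. The number $L$ of indices satisfies $R\le L=O(\gamma^4R)$.

Let $V_\alpha\subset L^2(0,\ell)$ be spanned by the $D=M^2+1$ functions
\[
s_j(t+\cdot),\qquad t\in I\cap\tfrac\Delta M\mathbb Z.
\]
By \eqref{corr}, their Gram matrix converges to $\ell\big((1-|i-i'|/M)_+\big)_{i,i'}$. This limit is positive definite, being a multiple of the Gram matrix of distinct translates of $1_{[0,M]}$. So $\dim V_\alpha=D$, and unit vectors of $V_\alpha$ have bounded coefficients in the spanning functions. Using \eqref{corr} again, unit vectors from different spaces $V_\alpha$ have inner product $O(1/\gamma)$.

Let $\zeta_\alpha\in\R^D$ collect the Wiener integrals of an orthonormal basis of $V_\alpha$. Each $\zeta_\alpha$ is standard normal. Any fixed number of these vectors has joint covariance matrix $I+O(1/\gamma)$. We set
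\[
E_\alpha=\big\{(1-2/M)\Theta\le\|\zeta_\alpha\|_2^2\le2\Theta\big\}.
\]
On $\Omega'$, define $V'_\alpha$, $\zeta_\alpha'$ and $E'_\alpha$ in the same way from the functions $s_j(t+\ell+\cdot)$.

\begin{lem}\label{tests}
There are $\psi_\alpha$ and $\psi_\alpha'$ that satisfy (i)--(iii) of Lemma \ref{rank} with these events.
\end{lem}

\begin{proof}
It suffices to treat $\Omega$. Let $d=\lfloor\gamma^2/\sqrt{\log\gamma}\rfloor$ and $I_0=[\Theta/M,2\Theta/M]$. Expansion in the Legendre polynomials of $I_0$ shows that
\[
\max_{[0,2\Theta]}|P|\le K_M^{d+1}\,\Theta^{-1}\int_{I_0}|P|
\]
for all polynomials $P$ of degree at most $d$. Here $K_M^{d+1}=\e^{o(\gamma^2)}$. Let $\mu$ be the law of $\|\zeta_\alpha\|_2^2$. Its density is at least $\e^{-\Theta/M-o(\gamma^2)}$ on $I_0$, and $\Prob(E_\alpha)\le\e^{-(1-2/M)\Theta/2+o(\gamma^2)}$. Hence the functional $P\mapsto\E[1_{E_\alpha}P(\|\zeta_\alpha\|_2^2)]$ has norm at most
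\[
\exp\big(-(1-4/M)\Theta/2+o(\gamma^2)\big)\le\eta/2
\]
with respect to $L^1(I_0,\mu)$. By the Hahn--Banach theorem, it is represented by a function $\chi$ supported in $I_0$ with $|\chi|\le\eta/2$. Put
\[
\psi_\alpha=1_{E_\alpha}-\chi(\|\zeta_\alpha\|_2^2).
\]
The two terms have disjoint supports, so (i) holds.

For a set $S$ of fixed size, the estimate of the joint covariance gives
\[
\Prob\Big(\bigcap_{\alpha\in S}E_\alpha\Big)\le\exp\big(-|S|(1-2/M-o(1))\Theta/2\big)\le(\eta/2)^{|S|}.
\]
Expanding $\prod_{\alpha\in S}(1_{E_\alpha}+\eta/2)$ now proves (ii).

By construction, $\psi_\alpha$ is orthogonal to all polynomials in $\|\zeta_\alpha\|_2^2$ of degree at most $d$. Being radial, it is orthogonal to all polynomials in $\zeta_\alpha$ of degree at most $d$. Thus its chaos components of order at most $d$ vanish. Suppose that $\alpha_1\notin\{\alpha_2,\dots,\alpha_k\}$, and let $V=V_{\alpha_2}+\dots+V_{\alpha_k}$. The orthogonal projection onto $V$ has norm $O(1/\gamma)$ on $V_{\alpha_1}$. Conditioning on the Wiener integrals over $V$ acts on the $i$th chaos as the $i$th tensor power of this projection \cite[Chapter 4]{Janson}. Since $|\psi_\alpha|\le1$, we conclude that
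\[
|\E[\psi_{\alpha_1}\cdots\psi_{\alpha_k}]|\le(K/\gamma)^d=\exp\big(-(1-o(1))\gamma^2\sqrt{\log\gamma}\big).
\]
This is (iii).
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\tau>0$, apply Theorem \ref{upper} with $\epsilon=1/\gamma$ and any $\tau'\in(0,\min\{\tau,T\})$. For large $\gamma$ the resulting ROM has at most $r$ states. Letting $\tau'$ increase gives $\limsup\mathcal E\le\kappa(\tau)$. For $\tau=0$, the zero system gives this bound.

For the converse we may assume $\tau<T$. Choose $\sigma\in(\tau,T)$, then $\rho$ with $\max\{\tau,\sigma/2\}<\rho<\sigma$, and then $M\ge6$ with $\rho<(1-5/M)\sigma$. Consider $\sys_R$ with $R=\lceil\e^{\gamma^2\rho/2}\rceil$, and use the notation of Section \ref{sec:tests}. Both $r/L$ and $L\eta^2$ are exponentially small in $\gamma^2$. So \eqref{sizes} holds for some $c>0$.

\emph{Reduction to a kernel.} Let $\bar\sys$ have order $r$. We apply the control
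\[
u(s)=\kappa(\sigma)^{-1}\e^{\beta(T-s)}1_{[0,T-\sigma]}(s),
\]
which has norm one. Let $\omega$ and $\omega'$ be the increments of $w$ on $[T-\sigma,T-\ell]$ and $[T-\ell,T]$. Define
\[
f_0=\kappa(\sigma)^{-1}\E[y(T)\mid\omega,\omega'],\qquad f=\kappa(\sigma)^{-1}\E[\bar y(T)\mid\omega,\omega'].
\]
Then $\err(\sys_R,\bar\sys)\ge\kappa(\sigma)\|f_0-f\|_{L^1}$. The control vanishes after $T-\sigma$, so
\[
\kappa(\sigma)f=\bar C\,\bar\Phi(T,T-\ell)\cdot\bar\Phi(T-\ell,T-\sigma)\,\E\bar x(T-\sigma).
\]
The first factor depends only on $\omega'$ and the second only on $\omega$. Hence $f$ has rank at most $r$. We will show that
\begin{equation}\label{goal}
\|f_0-f\|_{L^1}\ge\frac M{M+1}-o(1).
\end{equation}

Formula \eqref{replay} describes $f_0$ by the following experiment. Draw independently a uniform $j\le R$, a clock $\nu$, and a time $t\in[0,T-\sigma]$ with density $\e^{2\beta(t+\sigma)}/\kappa(\sigma)^2$. The time $t$ corresponds to the input time $s=T-\sigma-t$. Given these, let $\omega$ and $\omega'$ be independent Wiener processes with drifts
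\[
\varphi_j=\gamma s_j(\nu_{t+\cdot}),\qquad\varphi_j'=\gamma s_j(\nu_{t+\ell+\cdot}).
\]
Then $\int_Uf_0$ is the probability that $(\omega,\omega')\in U$ and $\nu_{t+\sigma}\le3T$, for every measurable $U$. In particular $\|f_0\|_{L^1}\le1$, so \eqref{goal} is clear if $\|f\|_{L^1}>2$. Otherwise, Lemmas \ref{rank} and \ref{tests} provide $G$, $G'$, $J$ and $U$ with $\int_Uf=o(1)$. It remains to bound $\int_Uf_0$ from below. All probabilities in the next two paragraphs refer to the experiment.

\emph{The rectangles are hit.} The clock is accurate with probability $1-o(1)$. The density of $t$ is fixed and continuous, so $t$ lies in some cell $I$ with probability $M/(M+1)-o(1)$. In that case put $\alpha=(j,I)$. Since $j$ is uniform, the event $\alpha\notin J$ has probability at most $\delta^2L/R=o(1)$. Some grid point of $I$ is within $\Delta/(2M)$ of $t$. By \eqref{corr} and \eqref{clock}, the projection of $\varphi_j$ onto $V_\alpha$ therefore has squared norm between $(1-1/M-o(1))\Theta$ and $\Theta$. The vector $\zeta_\alpha$ consists of the coordinates of this projection plus a standard normal vector in $\R^D$. Since $D$ is fixed and $\Theta\to\infty$, the event $E_\alpha$ fails with probability $o(1)$. The same applies to $E'_\alpha$.

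\emph{The exceptional sets are avoided.} Fix $t$ and an accurate clock. Then $\omega$ has density $R^{-1}\sum_jZ_j$, where $Z_j=Z_\ell(\varphi_j)$. Under the drift $\varphi_j$, the variable $\log Z_j$ is normal with mean $\Theta/2$ and variance $\Theta$. As $\rho>\ell$, the density is within $o(1)$ in $L^1$ of
\[
\tilde Z=R^{-1}\sum_jZ_j1_{\{Z_j\le R\}}.
\]
With respect to Wiener measure, \eqref{corr} and \eqref{clock} give
\[
\|\tilde Z\|_{L^2}^2\le1+\max_{i\ne j}\exp\langle\varphi_i,\varphi_j\rangle_{L^2(0,\ell)}\le\e^{O(\gamma)}.
\]
So $\omega\notin G$ has probability at most $o(1)+\e^{O(\gamma)}\sqrt{2\vartheta}=o(1)$. The same holds for $\omega'\notin G'$.

Altogether, $\int_Uf_0\ge M/(M+1)-o(1)$. This proves \eqref{goal}, uniformly in $\bar\sys$. Hence $\liminf\mathcal E\ge\kappa(\sigma)M/(M+1)$, already for $q=1$. Finally, let $M\to\infty$ and then $\sigma\downarrow\tau$.
\end{proof}

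\begin{remark}
The ROM entered the proof only through the rank of $f$. The lower bound thus also holds for reduced systems with deterministic coefficients that are bounded functions of time.
\end{remark}

\section{Gramian-based reduction under large noise}

The time-limited Gramians of \cite{RJ} are
\[
P_T=\E\int_0^T\Phi(t)BB^\top\Phi(t)^\top dt,\qquad Q_T=\E\int_0^T\Phi(t)^\top C^\top C\Phi(t)\,dt.
\]
The Hankel singular values $\sigma_{T,1}\ge\sigma_{T,2}\ge\dots$ are the square roots of the eigenvalues of $P_TQ_T$. If $\sigma_{T,r}>0$, balanced truncation of order $r$ produces the coefficients $W^\top AV$, $W^\top N_iV$, $W^\top B$ and $CV$. Here $W^\top V=I$, and the columns of $V$ and $W$ are right and left eigenvectors of $P_TQ_T$ for its $r$ largest eigenvalues. This description also covers singular Gramians.

\begin{thm}\label{gramian}
There is a constant $K$, depending only on $\beta$ and $T$, such that the following holds for all large $\gamma$ with $r_*=\lfloor\exp(\gamma^2T-K\gamma)\rfloor$.
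\begin{itemize}
\item[(a)] There is $\sys\in\mathcal P(\gamma,\gamma^{13})$ with $m=p=q=1$ such that $b(\sys,\bar\sys)\ge\e^\gamma$ for every ROM $\bar\sys$ of order $r_*$.
\item[(b)] There is $\sys\in\mathcal P(\gamma,\gamma^{13})$ with $m=p=2$ and $q=1$ such that balanced truncation of any order $r\le r_*$ has error at least $\kappa(0)$, while some ROM of order one has error at most $\e^{-\gamma}\kappa(0)$.
\end{itemize}
\end{thm}

By Theorem \ref{upper}, every system in $\mathcal P(\gamma,\gamma^{13})$ with fixed $m$ and $p$ has a ROM of order $r_*^{1/2+o(1)}$ whose error tends to zero. Part (a) says that the Gramian bound cannot always certify such a ROM. Part (b) says that balanced truncation does not always find one. Theorem \ref{main} shows that no linear reduction method can lower the exponent $1/2$.

Both parts rest on a test with Hermite polynomials $\He_k$. Consider $\sys_R$ with $R\le\e^{\gamma^2T}$. For $\ell\in[T/4,T-\gamma^{-5}]$ and $k=\lfloor\gamma^2\ell\rfloor$, put
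\[
X_i=\frac1{\sqrt{k!}}\He_k\Big(\ell^{-\frac12}\int_0^\ell s_i(v)\,dw(v)\Big),\qquad
X_j'=\frac1{\sqrt{k!}}\He_k\Big(\ell^{-\frac12}\int_0^\ell s_j(\ell+v)\,dw(v)\Big).
\]
These variables have unit variance. Within each family, their correlations are $(O(1/\gamma))^k$ by \eqref{corr}. So both families have Gram matrices of norm at most $2$.

\begin{lem}\label{hermite}
For $t,t'\in[\ell,\ell+\gamma^{-5}]$, define the $R\times R$ matrix
\[
\Xi(t,t')_{ji}=\E[X_j'C\Phi(t')]\;\E[X_i\Phi(t)B].
\]
Each of these matrices, and each average of them, has smallest singular value at least $\e^{\gamma^2\ell-K_1\gamma}/R$ for large $\gamma$. The constant $K_1\ge0$ depends only on $\beta$ and $T$.
\end{lem}

\begin{proof}
By independence of increments, $\Xi(t,t')_{ji}=\E[h(t+t')X_i\tilde X_j']$, where $\tilde X_j'$ is $X_j'$ evaluated on $w(t+\cdot)-w(t)$. For a unit vector $z\in L^2(0,\ell)$, we have $\E[Z_\ell(\phi)\He_k(\int z\,dw)]=\langle\phi,z\rangle^k$. Formula \eqref{replay} therefore gives
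\[
\Xi(t,t')_{ji}=\frac{\e^{\beta(t+t')}}R\sum_{l=1}^R\mathbf E\Big[1_{\{\nu_{t+t'}\le3T\}}\frac{\theta_{li}^k}{\sqrt{k!}}\,\frac{(\theta_{lj}')^k}{\sqrt{k!}}\Big],
\]
where
\[
\theta_{li}=\frac\gamma{\sqrt\ell}\int_0^\ell s_l(\nu_v)s_i(v)\,dv,\qquad
\theta'_{lj}=\frac\gamma{\sqrt\ell}\int_0^\ell s_l(\nu_{t+v})s_j(\ell+v)\,dv.
\]
Each of the two fractions in the expectation is at most $\e^{\gamma^2\ell/2}$ in modulus. Thus inaccurate clocks contribute negligibly. For an accurate clock, $|\nu_{t+v}-(\ell+v)|\le2\gamma^{-5}$. The argument for \eqref{clock}, together with \eqref{corr}, then yields
\[
\theta_{li}=\gamma\sqrt\ell\,\delta_{li}+O(1),\qquad\theta'_{lj}=\gamma\sqrt\ell\,\delta_{lj}+O(1).
\]
Since $(O(1))^k/\sqrt{k!}$ is negligible, only the terms with $l=i=j$ matter. By Stirling's formula, their expectations are at least $\e^{\gamma^2\ell-O(\gamma)}$. Hence $\Xi(t,t')$ is the sum of a matrix of negligible norm and a diagonal matrix with entries at least $\e^{\gamma^2\ell-O(\gamma)}/R$. Averaging preserves this form.
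\end{proof}

\begin{proof}[Proof of Theorem \ref{gramian}]
Take $K=2K_1+4$ and $R=2r_*$.

(a) We use $\sys=\sys_R$. Let $2\ell\in[T-1/\gamma,T]$, and let $\bar\Xi$ be the analogue of $\Xi(\ell,\ell)$ for the ROM. It has rank at most $r_*$. The entries of $\Xi(\ell,\ell)-\bar\Xi$ are the inner products of $h(2\ell)-\bar h(2\ell)$ with the variables $X_i\tilde X'_j$. The Gram matrix of these variables has norm at most $4$. Lemma \ref{hermite} and the Eckart--Young theorem give
\[
\E|h(2\ell)-\bar h(2\ell)|^2\ge\frac14\|\Xi(\ell,\ell)-\bar\Xi\|_F^2\ge\frac{\e^{2\gamma^2\ell-2K_1\gamma}}{16\,r_*}\ge\frac{\e^{3\gamma}}{16}.
\]
Integrating over $2\ell$, we obtain $b(\sys,\bar\sys)^2\ge\e^{3\gamma}/(16\gamma)\ge\e^{2\gamma}$.

(b) We first bound the Hankel singular values of $\sys_R$. Let $\ell=T-\gamma^{-5}$. Let $\mathcal R$ have the columns $\int_\ell^T\E[X_i\Phi(t)B]\,dt$, and let $\mathcal O$ have the rows $\int_\ell^T\E[X'_jC\Phi(t)]\,dt$. The Gram matrix bounds and the Cauchy--Schwarz inequality give $\mathcal R\mathcal R^\top\le2P_T$ and $\mathcal O^\top\mathcal O\le2Q_T$. So $2\sigma_{T,R}$ is at least the smallest singular value of $\mathcal O\mathcal R$. This matrix is $\gamma^{-10}$ times an average of the $\Xi(t,t')$. By Lemma \ref{hermite},
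\[
\sigma_{T,R}\ge\frac{\e^{\gamma^2\ell-K_1\gamma}}{2\gamma^{10}R}\ge\e^{2\gamma}.
\]

Now multiply the output of $\sys_R$ by $\e^{-\gamma}$. Append one state with its own input and output,
\[
dz=(\beta z+u_2)\,dt,\qquad y_2=z.
\]
The resulting system lies in $\mathcal P(\gamma,\gamma^{13})$, and its Gramians are block diagonal. The first block has $R$ Hankel singular values of size at least $\e^\gamma$. The appended state has the value $\kappa(0)^2$, which is smaller. For $r\le r_*$, the columns of $V$ therefore vanish in the last coordinate, and the balanced truncation has $\bar y_2=0$. The control $u_1=0$, $u_2(s)=\e^{\beta(T-s)}/\kappa(0)$ has norm one and gives $y_2(T)=\kappa(0)$. This proves the lower bound. Keeping only the state $z$ instead gives an error of at most $\e^{-\gamma}\kappa(0)$, by \eqref{bounds} and Lemma \ref{FK}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} S.~Becker and C.~Hartmann.
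Infinite-dimensional bilinear and stochastic balanced truncation with error bounds. arXiv:1806.05322.

\bibitem{BR} P.~Benner and M.~Redmann.
Model reduction for stochastic systems. \emph{Stoch. PDE: Anal. Comp.}, 3:291--338, 2015.

\bibitem{CM} R.~A. Carmona and S.~A. Molchanov.
Parabolic Anderson problem and intermittency. \emph{Mem. Amer. Math. Soc.}, 108(518), 1994.

\bibitem{DR} T.~Damm and M.~Redmann.
Complexity reduction of large-scale stochastic systems using linear quadratic Gaussian balancing. arXiv:2303.13460.

\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. 58th IEEE FOCS}, 2017.

\bibitem{Gallager} R.~G. Gallager.
\emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{GJ} W.~Gawronski and J.~Juang.
Model reduction in limited time and frequency intervals. \emph{Int. J. Syst. Sci.}, 21(2):349--376, 1990.

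\bibitem{Glover} K.~Glover.
All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39(6):1115--1193, 1984.

\bibitem{HV} T.~S. Han and S.~Verd\'u.
Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39(3):752--772, 1993.

\bibitem{Janson} S.~Janson.
\emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KS} G.~Kallianpur and C.~Striebel.
Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. \emph{Ann. Math. Statist.}, 39:785--801, 1968.

\bibitem{R1} M.~Redmann.
An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478.

\bibitem{R2} M.~Redmann.
Dimension reduction for large-scale stochastic systems with non-zero initial states and controlled diffusion. arXiv:2408.00581.

\bibitem{RJ} M.~Redmann and N.~Jamshidi.
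Gramian-based model reduction for unstable stochastic systems. arXiv:2109.10207.

\bibitem{Wyner} A.~D. Wyner.
The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21(2):163--179, 1975.

\end{thebibliography}

\end{document}
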